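\documentclass[10pt,leqno]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\Gauss}{\mathsf{N}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Unc}{\mathrm{Uncertainty}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\dist}{dist}

\title{Estimable After All?\\ The Generalization Gap Under Overfitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent work predicts the generalization gap from two factors: the soft rank of the Hessian, and a ratio of error to uncertainty. It has been argued that once a model overfits, the second factor, and with it the gap, cannot be recovered from training data. We study this claim for linearized networks with weight decay, and prove that its truth depends on the exponential family. For softmax regression with three classes it holds in a strong form. We construct a single random data distribution on which every estimator misses the gap by a constant, with constant probability, at every sample size between $N$ and $2N$. For the Gaussian family the claim is false. For every data distribution and in every dimension, a closed formula in the training Hessian and residuals estimates the gap of standard bounded scores with mean squared error $\widetilde O(N^{-1/2})$, on average over the same sample sizes. The weight decay enters only through its logarithm, and no calibration or label noise is assumed. The proof shows that ridge regression is hypothesis stable at almost every sample size, even when it nearly interpolates.
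\end{abstract}

\section{Introduction}

A long line of work tries to read the generalization gap of a network off the curvature of its training loss. Building on \citet{thomas}, \citet{shoham} arrived at the approximation
\begin{equation}\label{eq:source}
\Gap\approx\frac1n\cdot\frac{\MSE}{\Unc}\cdot\rank_\lambda(H),
\qquad \rank_\lambda(H):=\Tr\big(H(H+\lambda I)^{-1}\big).
\end{equation}
Here $H$ is the Hessian or Fisher matrix, $\lambda$ is the weight decay, and the ratio compares the test error of the model with its own uncertainty. In their experiments the soft rank is estimated well from the training set, while the ratio is not. They prove that the training value of the ratio tends to zero under overfitting, and they conclude that in this regime the gap cannot be estimated from training data.

That argument rules out one estimator. Could another one succeed? The question decides whether any curvature formula can be valid where overparameterized models actually operate. General impossibility theorems \citep{gastparA,gastparB} do not answer it. They concern other learning rules, and their hard instances are matched to the sample size. Such instances can be fragile: for parity functions, ten more examples remove the difficulty \citep{gastparB}. We therefore fix a standard learner and ask what happens over a whole range of sample sizes, $N<n\le 2N$.

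We consider networks that are affine in their parameters. This covers last-layer training, kernel methods, and networks linearized at their initial weights. Our main finding is that the two standard exponential families lie on opposite sides of the question.
\begin{itemize}
\item \emph{With the softmax cost, no estimator works} (Theorem~\ref{thm:softmax}). For three-class softmax regression with an offset, one random data distribution defeats every estimator at every $n\in(N,2N]$. The model fits all its training labels with confidence $1-3/N$. Neither its test error nor the ratio in \eqref{eq:source} can be estimated to a fixed constant accuracy. This excludes flatness measures, cross-validation, and every other function of the training set.

\item \emph{With the Gaussian cost, the Hessian is enough} (Theorem~\ref{thm:gauss}). For every data distribution, correcting each training residual by its leverage estimates the gap with mean squared error $\widetilde O(N^{-1/2})$, averaged over $n\in(N,2N]$. The bound is free of the number of parameters, and it tends to zero even for weight decay as small as $\exp(-N^{0.3})$. The exponent is optimal for this estimator, and no estimator can avoid exceptional sample sizes.
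\end{itemize}
The second theorem applies to the very features and distributions used in the first. Only the training cost changes.

The reason for the difference is the following. An interpolation threshold is a place where one example can change the predictions on much of the population. With the Gaussian cost, examples only add curvature. Each threshold then uses up part of a logarithmic budget, so thresholds are rare. With the softmax cost, an example stops contributing curvature once it is classified confidently. New examples can therefore release parameters, and the model can stay at a threshold while the sample doubles.

\subsection{Additional Related Work}

Our Gaussian estimator is the classical leave-one-out formula of \citet{allen}; the guarantee is what is new. \citet{rogers} and \citet{devroye} reduced the accuracy of leave-one-out to hypothesis stability; see also \citet{kearns} and the survey of \citet{lei}. The distribution-free stability bound of \citet{bousquet} needs $n\lambda$ to be much larger than the squared norm of the features. This forces the soft rank to be $o(n)$ and excludes overfitting.

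In high dimension, cross-validation and its approximations are known to be consistent under random matrix or concentration hypotheses on the features \citep{rad,patil,wei,misiakiewicz}. Those results hold at each sample size. Ours holds at most sample sizes and assumes only finite second moments. Estimating probabilities of general data-dependent events is studied by \citet{feldman}.

We borrow two ideas. Telescoping an information quantity over the sample size underlies the pinning lemma \citep{montanari} and information gain bounds for Gaussian processes \citep{srinivas}. We also use the sensitivity bound for polynomial threshold functions that was conjectured, in asymptotic form, by \citet{gotsman} and proved by \citet{openai}.

\section{Preliminaries}

\subsection{Regularized Maximum Likelihood for Linearized Networks}

The examples $z_i=(x_i,y_i)$ are i.i.d., and $z=(x,y)$ is an independent test example. The network is
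\[
\net_\theta(x)=\net_0(x)+J(x)\theta\in\R^K,\qquad\theta\in\R^d .
\]
For a finite index set $S$ and a fixed $\lambda_0>0$, let
\begin{equation}\label{eq:mle}
\hat\theta_S:=\arg\min_\theta\ \sum_{i\in S}c\big(y_i,\net_\theta(x_i)\big)+\frac{\lambda_0}{2}\|\theta\|^2 .
\end{equation}
For the averaged loss on $n$ examples this is weight decay $\lambda=\lambda_0/n$, the scaling used in the experiments of \citet{shoham}. The Gaussian cost is $c(y,f)=\frac12\|y-f\|^2$. The softmax cost, for one-hot $y$, is $c(y,f)=-y^\top f+\log\sum_a e^{f_a}$. In the softmax case we write $\hat y$ for the vector of predicted probabilities, and
\[
\MSE:=\E_z\|\hat y-y\|^2,\qquad \Unc:=\E_z\big[1-\|\hat y\|^2\big].
\]
The letter $C$ denotes absolute constants. Matrix norms without a subscript are spectral.

\subsection{Scores and the Gap}

We evaluate predictions by a score $\psi(f,y)\in[0,1]$. Boundedness is needed, since otherwise an unseen event of probability $n^{-2}$ could dominate the test score. Put
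\[
\psi_S(z):=\psi\big(\net_{\hat\theta_S}(x),y\big),\qquad L(S):=\E_z\psi_S(z),\qquad
\Gap_n:=L([n])-\frac1n\sum_{i=1}^n\psi_{[n]}(z_i).
\]
Thus $\Gap_n$ is the realized gap of the trained model, and is a random variable.

\begin{definition}[Regular score]
A score is \emph{$(V,\gamma)$-regular} if for each $y$ there are unit vectors $v_1,\dots,v_V$ and nondecreasing $\gamma^{-1}$-Lipschitz functions $\omega_1,\dots,\omega_V:\R\to[0,1]$ such that, for all $f,f'$,
\[
|\psi(f,y)-\psi(f',y)|\le\sum_{a=1}^V\big|\omega_a(v_a^\top f)-\omega_a(v_a^\top f')\big| .
\]
\end{definition}

The clipped squared error $\min\{1,\|f-y\|^2\}$ is $(2K,\frac12)$-regular: apply $t\mapsto\min\{1,t_+^2\}$ to each coordinate of $\pm(f-y)$. The ramp score with margin $\gamma$ is $1+\max_{a\ne a_y}(f_a-f_{a_y})/\gamma$, clipped to $[0,1]$, where $a_y$ is the true class. It is $(K-1,\gamma/\sqrt2)$-regular. Our bounds depend on $\gamma$ only through $\log(1/\gamma)$.

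\subsection{Soft Ranks and Leverages}

Write $J_i=J(x_i)$. For the Gaussian cost the training Hessian is $\hat H=\frac1n\sum_iJ_i^\top J_i$. The leverage and the residual of example $i$ are
\[
P_i:=\tfrac1nJ_i(\hat H+\lambda I)^{-1}J_i^\top,\qquad e_i:=\net_{\hat\theta_{[n]}}(x_i)-y_i .
\]
The leverages divide the soft rank among the examples: $\sum_i\Tr P_i=\rank_\lambda(\hat H)$. Define
\begin{equation}\label{eq:est}
\widehat{\Gap}_n:=\frac1n\sum_{i=1}^n\Big[\psi\big(y_i+(I-P_i)^{-1}e_i,\,y_i\big)-\psi\big(y_i+e_i,\,y_i\big)\Big].
\end{equation}
By the Woodbury identity, the first term in the bracket equals $\psi_{[n]\setminus i}(z_i)$ \citep{allen}.

\subsection{Random Signs}

Let $\varepsilon$ be uniform on $\{\pm1\}^m$, and let $\varepsilon^{\oplus i}$ be $\varepsilon$ with its $i$th sign flipped. The total influence of a function $F$ is $\Inf(F):=\sum_i\E|F(\varepsilon)-F(\varepsilon^{\oplus i})|$.

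\begin{theorem}[\citealp{openai}]\label{thm:gl}
If $p$ is a real polynomial of degree at most $D$, then $\Inf(\mathbf 1\{p\ge0\})\le8D\sqrt m$.
\end{theorem}

For completeness, the appendix contains a proof. We also use the matrix Rademacher inequality \citep[Theorem 4.1]{tropp}: if $A_i$ are symmetric $h\times h$ matrices with $\sum_iA_i^2\preceq\tau I$, then
\begin{equation}\label{eq:tropp}
\Pr\Big(\Big\|\sum_i\varepsilon_iA_i\Big\|\ge t\Big)\le2h\,e^{-t^2/(2\tau)} .
\end{equation}

\section{Gap Estimation for Gaussian Models with Tikhonov Regularization}

In this section the cost is Gaussian, the score is $(V,\gamma)$-regular, and $N\ge2$. The data distribution enters only through
\[
R^2:=1+\frac{\E\|J(x)\|_F^2}{\lambda_0}+\frac{\E\|y-\net_0(x)\|^2}{\gamma^2},
\qquad \Lambda:=\log(2KN)\cdot\log(2KNR).
\]

\begin{theorem}\label{thm:gauss}
For every $d$ and every data distribution with $R<\infty$,
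\[
\frac1N\sum_{n=N+1}^{2N}\E\big(\widehat{\Gap}_n-\Gap_n\big)^2\le CV\sqrt{\frac{K\Lambda^3}{N}} .
\]
\end{theorem}

In particular, the root mean squared error is at most $\epsilon$ for all but $CV\epsilon^{-2}\sqrt{K\Lambda^3N}$ of these $N$ sample sizes. The theorem rests on a bound for the hypothesis stability
\[
\beta_n:=\E\big|\psi_{[n+1]}(z)-\psi_{[n]}(z)\big|,
\]
which we prove in the next three subsections.

\begin{theorem}\label{thm:stab}
Under the same hypothesis, $\frac1N\sum_{n=N-1}^{2N}\beta_n\le CV\sqrt{K\Lambda^3/N}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
This step follows \citet{rogers}. Let $S=[n]$ and $X_i=\psi_{S\setminus i}(z_i)-L(S\setminus i)$. Then
\[
\widehat{\Gap}_n-\Gap_n=\frac1n\sum_iX_i+\frac1n\sum_i\big(L(S\setminus i)-L(S)\big).
\]
The second average has second moment at most $\beta_{n-1}$. For $j\ne i$, define $X_i'$ like $X_i$, but with $j$ also removed from the training set. It does not depend on $z_j$, and $X_j$ has mean zero given the other examples. Hence
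\[
\E X_iX_j=\E(X_i-X_i')X_j\le\E|X_i-X_i'|\le2\beta_{n-2}.
\]
Since $\E X_i^2\le\frac14$, the mean squared error is at most $\frac1{2n}+4\beta_{n-2}+2\beta_{n-1}$. Now average over $n$ and apply Theorem~\ref{thm:stab}.
\end{proof}

To prove Theorem~\ref{thm:stab}, replace $J$ by $J/\sqrt{\lambda_0}$ and $y$ by $(y-\net_0(x))/\gamma$. We may then assume $\lambda_0=\gamma=1$ and $\net_0=0$, with a score that is $(V,1)$-regular for each fixed test example. Set
\[
Z:=2NR,\qquad \tau:=\frac1{8\log(2KN^2)},\qquad r:=\lceil\log_2(16Z^4N)\rceil .
\]

\subsection{A Log-Determinant Budget}

For $i\notin S$ define
\[
H_S:=I+\sum_{j\in S}J_j^\top J_j,\qquad G_i(S):=I_K+J_iH_S^{-1}J_i^\top,\qquad g_i(S):=\log\det G_i(S).
\]
Both $G_i(S)$ and $g_i(S)$ can only decrease as $S$ grows. Let $\bar g_n$ be the mean of $g_i(S)$ when $|S|=n$. This sequence is nonnegative and nonincreasing, and $\bar g_0\le K\log(1+R^2)$ by Jensen's inequality. Telescoping gives
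\begin{equation}\label{eq:budget}
\sum_{n\ge0}(\bar g_n-\bar g_{n+t})\le t\,\bar g_0\qquad(t=0,1,2,\dots).
\end{equation}

\begin{definition}[Quiet example]
Let $S$ and $T$ be disjoint. An index $i\in T$ is \emph{quiet} for $(S,T)$ if
\[
g_i(S)-g_i\big((S\cup T)\setminus i\big)\le\tau .
\]
Otherwise it is \emph{loud}.
\end{definition}

By monotonicity, a quiet index stays quiet if other indices of $T$ are discarded or moved into $S$. We refer to this as \emph{inheritance}.

\subsection{Quiet Examples Have Small Influence}

The next lemma shows that the prediction is nearly a low-degree polynomial in the indicators of which quiet examples are present.

\begin{lemma}\label{lem:quiet}
Fix the data and the test example. Suppose that $|T|\le N$, that every $i\in T$ is quiet for $(S,T)$, and that
\begin{equation}\label{eq:size}
\|J(x)\|_F^2+\sum_{i\in S\cup T}\big(\|J_i\|_F^2+\|y_i\|^2\big)\le Z^2 .
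\end{equation}
For $\varepsilon\in\{\pm1\}^T$, let $A=\{i:\varepsilon_i=1\}$ and $F(\varepsilon)=\psi_{S\cup A}(z)$. Then $\Inf(F)\le20rV\sqrt{|T|}$.
\end{lemma}

\begin{proof}
Stack the Jacobians and labels of $T$ into $J_T$ and $y_T$. Let $G=I+J_TH_S^{-1}J_T^\top$, and let $\Delta$ be its block diagonal part, with blocks $G_i(S)$. Put
\[
B=\Delta^{-1/2}G\Delta^{-1/2},\qquad b=\Delta^{-1/2}(y_T-J_T\hat\theta_S),\qquad U=J(x)H_S^{-1}J_T^\top\Delta^{-1/2}.
\]
By the Woodbury identity, the prediction after training on $S\cup A$ is
\[
f(\varepsilon)=J(x)\hat\theta_S+U\alpha ,
\]
where $\alpha$ vanishes outside $A$ and $\rho:=b-B\alpha$ vanishes on $A$. Since $\|\hat\theta_S\|\le\|y_S\|$, Eq.~\eqref{eq:size} gives $\|U\|\le Z^2$ and $\|b\|\le2Z^2$.

We first use quietness. By the Schur complement formula and the Woodbury identity, $(G^{-1})_{ii}=G_i((S\cup T)\setminus i)^{-1}$. Hence $(B^{-1})_{ii}\succeq I$ and $\log\det(B^{-1})_{ii}\le\tau$, so $(B^{-1})_{ii}\preceq e^\tau I$. Also $B_{ii}=I$. The Cayley transform $Q=(B-I)(B+I)^{-1}$ satisfies $\|Q\|\le1$ and $Q^2\preceq\frac14(B+B^{-1}-2I)$. Therefore
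\[
(Q^2)_{ii}\preceq\tfrac14(e^\tau-1)I\preceq\tau I .
\]
Let $E_i$ be the projection onto block $i$, and let $D=\sum_i\varepsilon_iE_i$. Then $QDQ=\sum_i\varepsilon_iQE_iQ$ and
\[
\sum_i(QE_iQ)^2=\sum_iQE_iQ^2E_iQ\preceq\tau Q^2\preceq\tau I .
\]
By \eqref{eq:tropp} and the choice of $\tau$, we have $\|QDQ\|\le\frac12$ with probability at least $1-1/N$.

Next we expand $\alpha$. Put $w=\alpha-\rho$, so that $\alpha=(B+I)^{-1}(w+b)$. The two support conditions give $w=D(\alpha+\rho)$. Moreover $\alpha+\rho=b-(B-I)\alpha=(I-Q)b-Qw$. Thus $w=D(I-Q)b-DQw$, and for every integer $t\ge1$,
\begin{equation}\label{eq:neumann}
w=\sum_{j<2t}(-DQ)^jD(I-Q)b+(DQ)^{2t}w .
\end{equation}
Suppose $\|QDQ\|\le\frac12$. Taking $t=1$ gives $\|w\|\le8\|b\|$. Taking $t=r$, the last term then has norm at most $8\|b\|2^{-r}$. Dropping that term defines, for all $\varepsilon$, a polynomial map $p(\varepsilon)$ of degree at most $2r$. With probability at least $1-1/N$,
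\[
\|f(\varepsilon)-p(\varepsilon)\|\le16Z^42^{-r}\le1/N .
\]

Let $\tilde F$ be the score of the prediction $p(\varepsilon)$. Then $\E|F-\tilde F|\le2V/N$. Each function
\[
\omega_a(v_a^\top p)=\int_0^1\mathbf 1\{\omega_a(v_a^\top p)\ge t\}\,dt
\]
is an average of polynomial threshold functions of degree at most $2r$. Regularity and Theorem~\ref{thm:gl} give $\Inf(\tilde F)\le16rV\sqrt{|T|}$. Finally, $\Inf(F)\le\Inf(\tilde F)+4V|T|/N$.
\end{proof}

\subsection{Stability at Most Sample Sizes}

In a block of about $N$ examples, many may be loud. We charge each example to the largest dyadic block in which it is quiet.

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Let $M$ be the power of two in $(N/2,N]$. Take disjoint index sets $S_0,T_0$, where $|T_0|=M$ and $|S_0|$ is uniform on $\{0,\dots,2N\}$. Draw uniform signs $\varepsilon$ on $T_0$. The data, the signs and $|S_0|$ are independent. Let $F(\varepsilon)$ be the score at $z$ after training on $S_0\cup\{i:\varepsilon_i=1\}$, and put $\delta_i=|F(\varepsilon)-F(\varepsilon^{\oplus i})|$.

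The number of training examples other than $i$ is $|S_0|+\mathrm{Bin}(M-1,\frac12)$. It takes each value in $\{N-1,\dots,2N\}$ with probability exactly $1/(2N+1)$. Hence
\begin{equation}\label{eq:embed}
\frac1{2N+1}\sum_{n=N-1}^{2N}\beta_n\le\frac1M\,\E\sum_{i\in T_0}\delta_i .
\end{equation}
Let $\mathcal E$ be the event that \eqref{eq:size} holds for $S_0\cup T_0$. It does not depend on the signs, and $\Pr(\mathcal E^c)\le1/N$ by Markov's inequality.

Halve $T_0$ repeatedly, down to singletons. For each block $T$ so obtained, let
\[
S_T=S_0\cup\{j\in T_0\setminus T:\varepsilon_j=1\},
\]
and let $\mathcal L_T$ be the set of loud indices for $(S_T,T)$. Writing $T^+$ for the parent of $T$, define
\[
W_{T_0}=T_0\setminus\mathcal L_{T_0},\qquad W_T=(T\cap\mathcal L_{T^+})\setminus\mathcal L_T\quad(T\ne T_0).
\]
A singleton has no loud index, so the sets $W_T$ cover $T_0$.

The set $W_T$ is determined by the data and the signs outside $T$. Condition on these, and then on the signs in $T\setminus W_T$. The signs in $W_T$ remain uniform. By inheritance, on $\mathcal E$ we may apply Lemma~\ref{lem:quiet} to $W_T$, with all other selected examples as the base set. Therefore
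\begin{equation}\label{eq:block}
\E\Big[\mathbf 1_{\mathcal E}\sum_{i\in W_T}\delta_i\Big]\le20rV\sqrt{\E|W_T|}.
\end{equation}

Now let $T\ne T_0$. The size of $S_{T^+}$ takes each value with probability at most $1/(2N+1)$. By Markov's inequality and \eqref{eq:budget}, each $i\in T$ satisfies
\[
\Pr(i\in\mathcal L_{T^+})\le\frac1{(2N+1)\tau}\sum_{n\ge0}\big(\bar g_n-\bar g_{n+2|T|-1}\big)\le\frac{|T|\,\bar g_0}{N\tau}.
\]
So $\sqrt{\E|W_T|}\le|T|\sqrt{\bar g_0/(N\tau)}$. The block sizes sum to $M$ on each of the $\log_2M$ levels below $T_0$. Summing \eqref{eq:block}, the right side of \eqref{eq:embed} is at most
\[
\frac1N+20rV\left(\frac1{\sqrt M}+\log_2N\sqrt{\frac{\bar g_0}{N\tau}}\right).
\]
Substitute $r\le C\log(2KNR)$, $\bar g_0\le CK\log(2KNR)$ and $1/\tau\le C\log(2KN)$.
\end{proof}

\subsection{On the Relation Between the Estimator and the Soft Rank}

Take $K=1$ and the clipped squared error. Let $\tilde e_i=e_i/(1-P_i)$. The $i$th term of \eqref{eq:est} lies in $[0,2P_i]$, so $0\le\widehat{\Gap}_n\le2\rank_\lambda(\hat H)/n$. When $|\tilde e_i|\le1$, that term equals $P_i(2-P_i)\tilde e_i^{\,2}$. If this holds for all $i$ and $\hat H\neq0$, then
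\[
\frac{\hat\alpha}{n}\rank_\lambda(\hat H)\le\widehat{\Gap}_n\le\frac{2\hat\alpha}{n}\rank_\lambda(\hat H),
\qquad\hat\alpha:=\frac{\sum_iP_i\tilde e_i^{\,2}}{\sum_iP_i}.
\]
This is a finite-sample form of \eqref{eq:source}, and both factors are computed from training data. Overfitting drives $e_i$ to zero, but it shrinks $1-P_i$ as well, and their quotient keeps the information.

Two features of Theorem~\ref{thm:gauss} cannot be removed.

\begin{proposition}\label{prop:sharp}
The following hold with $K=1$, $V\le2$ and $R$ polynomial in the sample size.
\begin{enumerate}
\item[(a)] For each $N\geq 2$, the left side in Theorem~\ref{thm:gauss} can be at least $1/(C\sqrt N)$.
\item[(b)] For each prescribed $n$, there is a random data distribution on which every estimator misses $\Gap_n$ by at least $\frac13$ with probability at least $\frac12-o(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
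(a) We use the majority example of \citet{kearns}. Let $J=\lambda_0=1$ and $\net_0=0$, and let $y$ be a fair sign. The score is $\frac12-Nyf$, clipped to $[0,1]$, so the test score is always $\frac12$. For even $n$, the labels sum to zero with probability at least $1/\sqrt{2n}$. In that case every leave-one-out prediction is $-y_i/n$ and has score $1$.

(b) Draw $\zeta\sim\Gauss(0,I_n)$ and a fair bit $\sigma$. For $(u,u')\sim\Gauss(0,I_{n+1})$, let $J=u^\top$ and $y=n^3(\zeta^\top u+n^{-2}\sigma u')$. Take $\net_0=0$, $\lambda_0=n^{-8}$ and the clipped squared error. The square design matrix $U$ has $\|U^{-1}\|\le n$ with probability $1-o(1)$ \citep{edelman}. We may condition on $\|\zeta\|\le n$ at a cost of $o(1)$ in probability.

If $\sigma=0$, then $\|\hat\theta-n^3\zeta\|\le\lambda_0\|U^{-1}\|^2n^3\|\zeta\|=o(1)$, so the test score is $o(1)$. If $\sigma=1$, the label contains independent noise of standard deviation $n$, so the test score is $1-o(1)$. The vector of training labels is $n^3U(\zeta+n^{-2}\sigma U^{-1}\mathbf u')$. Given $U$ and $\mathbf u'$, the bit $\sigma$ shifts the Gaussian $\zeta$ by a vector whose norm tends to zero in probability. So $\sigma$ cannot be guessed with probability above $\frac12+o(1)$.
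\end{proof}

\section{Softmax Models}

For the Gaussian cost, the obstruction in Proposition~\ref{prop:sharp}(b) can affect only a vanishing fraction of sample sizes. We now show that for the softmax cost it can affect all of them. The model is softmax regression with an offset:
\begin{equation}\label{eq:softmax}
\net_\Theta(x)=\net_0+\Theta\phi,\qquad x=(\net_0,\phi)\in\R^3\times\R^{d_0},\quad\Theta\in\R^{3\times d_0}.
\end{equation}
It is trained by \eqref{eq:mle} with $\lambda_0=1$ and the Frobenius norm.

\begin{theorem}\label{thm:softmax}
There are absolute constants $c_0,C>0$ with the following property. For every large $N$ there are $d_0\le N^C$ and a prior over data distributions, each satisfying $\E\|x\|^2\le N^C$, such that for \emph{every} $n\in(N,2N]$:
\begin{enumerate}
\item[(a)] With probability at least $0.98$, the trained model gives each training label probability at least $1-3/N$.
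\item[(b)] Let $X$ be the gap in misclassification error, the gap in a ramp score with margin at most $1$, the test $\MSE$, or the ratio $\MSE/\Unc$. Every estimator $\hat X$ computed from the training set satisfies
\[
\Pr\big(|\hat X-X|\ge c_0\big)\ge0.4 .
\]
\end{enumerate}
The probabilities are over the distribution and the sample. The estimator may know the prior.
\end{theorem}

The prior does not depend on $n$. Hence, for any sequence of estimators, some fixed distribution has mean squared error at least $0.4c_0^2$ on average over $n\in(N,2N]$. If the same model is trained on that distribution with the Gaussian cost, Theorem~\ref{thm:gauss} bounds the corresponding error by $C\log^3N/\sqrt N$ for the ramp score with margin $1$.

The construction has three types of examples. \emph{Probes} impose linear equations, and each one advances a counter. \emph{Gates} read the counter and release just enough parameters to keep the probes at an interpolation threshold. \emph{Pins} make \eqref{eq:softmax} behave like a model with tied weights. We analyze the tied model first.

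\subsection{A Model That Counts Its Examples}

Fix a sufficiently small absolute constant $\mu>0$, and let $m=\lceil4\mu N\rceil$. Coordinates $2j-1$ and $2j$ of $\R^{2m}$ form \emph{level} $j$. The prior draws, independently,
\[
w_0\sim\Gauss(0,N^{16}I_{2m}),\qquad\zeta_j\sim\Gauss(0,I_j),\qquad\sigma_j\sim\mathrm{Unif}\{0,1\}\qquad(1\le j\le m).
\]
An example is a probe with probability $\mu$, a gate with probability $\frac12-\mu$, and a pin otherwise. Gates and pins carry an identifier $\iota$, uniform on $[N^3]$. Probes and gates belong to class $2$ and carry a vector $a\in\R^{2m}$:
\begin{itemize}
\item A probe draws $u\sim\Gauss(0,I_{m+1})$. Its vector is $a=(u_1,t_1,\dots,u_m,t_m)$, where
\[
t_j=\zeta_j^\top u_{1:j}+N^{-2}\sigma_ju_{j+1}.
\]
\item A gate draws a level $j$, uniform on $[m]$. Its vector has independent $\Gauss(0,1)$ entries on levels $j,\dots,m$ and zeros elsewhere.
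\end{itemize}

The \emph{tied model} is trained by \eqref{eq:mle} on the probes and gates only. Its parameters are $\theta=(\kappa,\delta)\in\R\times\R^{2m}$ and one vector $\xi_\iota\in\R^3$ per identifier. Put
\[
q_0=\frac2{N+2},\qquad\hat k=\frac{N^2\kappa}{q_0},\qquad w=w_0+N^{80}\delta,\qquad s=a^\top w .
\]
The logits, which are affine in the parameters, are
\begin{equation}\label{eq:logits}
\begin{aligned}
\text{probe:}&\quad\big(s,\ \log N+N^{-2}\kappa,\ -s\big),\\
\text{gate:}&\quad\big(s,\ N^{12}(\hat k-j+\tfrac12),\ -s\big)+N^{30}\xi_\iota .
\end{aligned}
\end{equation}

Fix $n\in(N,2N]$. All $o(1)$ terms below are uniform in $n$. Let $k$ be the number of probes in the sample. A gate is \emph{open} if $j\le k$ and \emph{closed} otherwise. The training probes and closed training gates are called \emph{active}. Define
\[
\mathcal W=\{v\in\R^{2m}:a_i^\top v=0\text{ for all active }i\},\qquad w^\star=\Pi_{\mathcal W}w_0,
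\]
where $\Pi_{\mathcal W}$ is the orthogonal projection. Let $U$ be the $k\times k$ matrix whose rows are the vectors $u_{1:k}$ of the training probes.

\begin{lemma}\label{lem:event}
For large $N$, with probability at least $0.99$, all of the following hold.
\begin{enumerate}
\item[(i)] The identifiers in the sample are distinct, and $1\le k\le3m/4$. Also $\|\zeta_j\|\le\sqrt N$ for all $j$, $\|a_i\|\le N^2$ for all $i$, $\|w_0\|\le N^9$, and $\|U^{-1}\|\le N$.
\item[(ii)] Vectors in $\mathcal W$ vanish above level $k$. For every $v$,
$\dist(v,\mathcal W)\le N^6\max_{i\ \mathrm{active}}|a_i^\top v|$.
\item[(iii)] $|w^\star_{2k}|\ge N^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) has probability $1-o(1)$, by a union bound, binomial and Gaussian tail bounds, and \citet{edelman}. With probability $1-o(1)$ there are also at least $N/3$ gates.

For (ii), let $n_l$ count the gates with level in $(k,k+l]$, where $1\le l\le m-k$. Given the types of the examples, $n_l$ is binomial with mean at least $l/(15\mu)$. For small $\mu$, Chernoff's bound and a sum over $l$ show that $n_l\ge5l$ for all $l$, except with probability $0.001$. Condition on such levels.

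Form the matrix whose rows are the closed gates, sorted by level and restricted to the levels above $k$. Its $h$th column is standard Gaussian on the first $n_{\lceil h/2\rceil}$ rows and zero on the others. The earlier columns are supported on those same rows. Let $T_h$ be the triangular factor in the Gram--Schmidt decomposition of the first $h$ columns. Given the earlier columns, the last column of $T_h$ has independent entries. Those above the diagonal are $\Gauss(0,1)$. The squared diagonal entry is $\chi^2$ with
\[
\nu_h=n_{\lceil h/2\rceil}-h+1\ge h+2
\]
degrees of freedom. Block inversion gives
\[
1+\E\|T_h^{-1}\|_F^2=\big(1+\E\|T_{h-1}^{-1}\|_F^2\big)\Big(1+\frac1{\nu_h-2}\Big)\le h+1,
\]
where the inequality follows by induction. By Markov's inequality, the matrix has smallest singular value at least $1/N$ with probability $1-o(1)$.

Suppose now that $|a_i^\top v|\le\eta$ for all active $i$. The part of $v$ above level $k$ then has norm at most $N^2\eta$. Delete it. Each probe equation is now violated by at most $2N^4\eta$. We repair these equations by changing the coordinates that multiply $u_{1:k}$, by a vector of norm at most $\|U^{-1}\|\sqrt k\cdot2N^4\eta$. This proves (ii).

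For (iii), let $\mathbf t\in\R^k$ list the values of $t_k$ on the training probes. Consider the vector with coefficient $1$ on $t_k$, coefficients $-U^{-1}\mathbf t$ on $u_{1:k}$, and zeros elsewhere. It lies in $\mathcal W$ and has norm at most $N^4$. So the $2k$th basis vector has a projection onto $\mathcal W$ of norm at least $N^{-4}$. Since $w_0$ is independent of the types and the vectors $a_i$, the variable $w^\star_{2k}$ is conditionally Gaussian with standard deviation at least $N^4$. Thus (iii) fails with additional probability $o(1)$.
\end{proof}

\begin{lemma}\label{lem:tied}
On the event of Lemma~\ref{lem:event}, the minimizer of the tied model satisfies
\[
0\le\kappa\le1/N,\qquad\hat k=k+o(1),\qquad\|w-w^\star\|\le N^{-4}.
\]
\end{lemma}

\begin{proof}
Put $q_i=\hat y_{i1}+\hat y_{i3}$ and $r_i=\hat y_{i1}-\hat y_{i3}$. The stationarity equations are
\begin{align}
\xi_{\iota_i}&=-N^{30}(\hat y_i-y_i)\quad\text{for each gate},\label{eq:xi}\\
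w_0-w&=N^{160}\sum_ir_ia_i,\label{eq:w}\\
\hat k&=\sum_{\text{probes}}\frac{q_i}{q_0}+\frac{N^{16}}{q_0^2}\sum_{\text{gates}}q_i .\label{eq:k}
\end{align}
The objective at zero is at most $2N^{14}$, so the minimizer has norm at most $2N^7$. By \eqref{eq:xi}, every gate has $q_i\le2N^{-23}$. The last term of \eqref{eq:k} is therefore at most $4N^{-4}$. It follows that $0\le\kappa\le(k+1)/N^2\le1/N$.

Let $\tilde s_i$ be half the difference between the first and third logits, so that $r_i=q_i\tanh\tilde s_i$. For a probe, $s_i=\tilde s_i$. For a gate, \eqref{eq:xi} gives $s_i=\tilde s_i+N^{60}r_i/2$. In both cases $r_is_i\ge r_i^2$. Taking the inner product of \eqref{eq:w} with $w$ yields
\[
0\le\sum_ir_i^2\le N^{-160}(w_0-w)^\top w .
\]
Hence $\|w\|\le\|w_0\|$, $|s_i|\le N^{11}$ and $|r_i|\le N^{-71}$. The formulas for $r_i$ and $s_i$ now show that
\begin{equation}\label{eq:small}
q_i\ge N^{-60}\quad\Longrightarrow\quad|s_i|\le3N^{-11}.
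\end{equation}

The middle logit of a probe is $\log N+O(N^{-3})$, so $q_i\ge q_0/2$ and \eqref{eq:small} applies. Substituting back into \eqref{eq:logits} gives $q_i=q_0(1+O(N^{-3}))$. Then \eqref{eq:k} gives $\hat k=k+o(1)$.

For a gate, the term $N^{30}\xi_{\iota_i}$ equals $N^{60}(-\hat y_{i1},q_i,-\hat y_{i3})$. If the gate is open, its middle logit is at least $N^{12}/4$ and the other two are at most $N^{11}$. Thus $|r_i|\le q_i\le e^{-N}$.

Suppose a closed gate had $q_i<N^{-60}$. Its middle logit would be at most $1-N^{12}/4$, and another logit would be at least $-1$. This would force $q_i\ge\frac12$, a contradiction. So \eqref{eq:small} applies to every active example.

By Lemma~\ref{lem:event}(ii), $\dist(w,\mathcal W)\le3N^{-5}$. Projecting \eqref{eq:w} onto $\mathcal W$ removes the active terms and gives $\|\Pi_{\mathcal W}w-w^\star\|\le2N^{163}e^{-N}$. Adding these two bounds completes the proof.
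\end{proof}

\subsection{Removing the Tied Weights}

We now realize the tied model within \eqref{eq:softmax}. The feature vector has two \emph{shared} blocks, each of length $2m+1$, and one \emph{private} coordinate per identifier. A gate or pin has the value $N^{30}$ in its own private coordinate. All other private entries are zero.

For a probe or gate, let $\net_0$ be the logits \eqref{eq:logits} at zero parameters, and let $\ell_1,\ell_2,\ell_3$ be their gradients in $\theta$. Its shared features are
\[
\tfrac2{\sqrt3}\,(\ell_1-\ell_2,\ \ell_3-\ell_2).
\]
Let $\Gamma=N^{400}$. A pin draws $g\sim\Gauss(0,I_{2m+1})$ and one of three equally likely kinds:
\[
\begin{array}{c|ccc}
\text{label}&1&3&1\\
\text{rival class}&2&2&3\\
\text{shared features}&\Gamma(0,g)&\Gamma(g,0)&\Gamma(g,g)
\end{array}
\]
Its offset is $0$ on the label and the rival class, and $-\Gamma^2$ on the remaining class.

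\begin{lemma}\label{lem:untie}
On the event of Lemma~\ref{lem:event}, apart from an event of probability $o(1)$, the following hold for the trained model \eqref{eq:softmax}. Every training gate and pin has $\|\hat y_i-y_i\|\le2N^{-23}$. Up to a common shift, the logits agree with those of the trained tied model to within $o(1)$, uniformly over probes with $\|a\|\le N^2$ and over gates with $\|a\|\le N^2$ and an unseen identifier.
\end{lemma}

\begin{proof}
The objective at zero is again at most $2N^{14}$, so $\|\hat\Theta\|_F\le2N^7$. Stationarity in the private columns, as in \eqref{eq:xi}, gives the first claim. Stationarity also shows that the columns of $\hat\Theta$ sum to zero, and that columns of unseen identifiers vanish.

On the shared columns, write the row differences as
\[
\Theta_1-\Theta_2=(p_1,p_2),\qquad\Theta_3-\Theta_2=(p_3,p_4).
\]
Let $\Theta(\theta)$ be the matrix with zero column sums, $p_1=p_4=\frac{\sqrt3}2\theta$ and $p_2=p_3=0$. Then $\|\Theta(\theta)\|_F=\|\theta\|$, and $\Theta(\theta)$ reproduces the logit differences of the tied model. Decompose the shared part of $\hat\Theta$ orthogonally as $\Theta(\theta)+\Theta^\perp$.

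On a pin, the shared columns contribute $\Gamma g^\top v$ to the label logit minus the rival logit. For the three kinds, $v$ is
\[
p_2,\qquad p_3,\qquad p_1+p_2-p_3-p_4 .
\]
These three vectors vanish together exactly on the range of $\theta\mapsto\Theta(\theta)$. All the maps involved act identically on each of the $2m+1$ coordinates. So the three vectors depend only on $\Theta^\perp$, and $\|\Theta^\perp\|_F$ is at most $C$ times the largest of their norms.

With probability $1-o(1)$ there are at least $N/7$ pins of each kind, all with $\|g\|\le N$. Halfspaces in $\R^{2m+1}$ have VC dimension $2m+2\le9\mu N$. For small $\mu$, the $\epsilon$-net theorem \citep{haussler} shows that, with probability $1-o(1)$, every halfspace of Gaussian measure at least $0.15$ contains a pin of each kind. In particular, for each of the three vectors $v$, some pin of that kind has $g^\top v\le-\|v\|$. Its cost is at least $\Gamma\|v\|-4N^{37}$ and at most $2N^{14}$. Hence $\|\Theta^\perp\|_F\le N^{38}/\Gamma$.

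Hold $\Theta^\perp$ and the private columns of the pins at their optimal values. Consider the remaining parameters on the ball of radius $2N^7$. Probes and gates with $\|a\|\le N^2$ have $\|\phi\|\le N^{83}$, so $\Theta^\perp$ moves their logits by at most $N^{121}/\Gamma$. The cost of a pin depends on the remaining parameters only through the class with offset $-\Gamma^2$, which contributes at most $e^{-\Gamma}$. The softmax cost is $\sqrt2$-Lipschitz in the logits. On the ball, the objective therefore equals the tied objective plus a constant, to within $N^{123}/\Gamma$.

Both minimizers lie in the ball, and the tied objective is $1$-strongly convex. Their distance is thus at most $2(N^{123}/\Gamma)^{1/2}\le N^{-138}$. Multiplying by $\|\phi\|\le N^{83}$ proves the second claim.
\end{proof}

\subsection{The Hidden Bit}

\begin{proof}[Proof of Theorem~\ref{thm:softmax}]
Work on the events of Lemmas~\ref{lem:event} and~\ref{lem:untie}. Up to a shift, each training probe has logits $(0,\log N,0)+o(1)$. Together with the first claim of Lemma~\ref{lem:untie}, this gives (a).

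A fresh probe has $\|a\|\le N^2$ with probability $1-o(1)$. Its logits are then, up to a shift,
\[
(a^\top w^\star,\ \log N,\ -a^\top w^\star)+o(1).
\]
Since $w^\star$ vanishes above level $k$, there is a vector $b$ such that every probe satisfies
\[
a^\top w^\star=b^\top u_{1:k}+N^{-2}\sigma_kw^\star_{2k}\,u_{k+1}.
\]
If $\sigma_k=0$, the training probes give $Ub=0$, so $b=0$. A $1-o(1)$ fraction of fresh probes are then classified correctly and confidently. If $\sigma_k=1$, then $a^\top w^\star$ is Gaussian with standard deviation at least $N$, by Lemma~\ref{lem:event}(iii). A $1-o(1)$ fraction of fresh probes are then misclassified confidently.

The probes thus contribute $\mu\sigma_k+o(1)$ to the test error and to the ramp score. They contribute $2\mu\sigma_k+o(1)$ to $\MSE$ and $o(1)$ to $\Unc$. The laws of gates and pins depend on the prior only through $w_0$. Their contributions, like the training scores, are functions of the sample and $w_0$.

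Fresh closed gates have total probability at least $(\frac12-\mu)/4$, and they satisfy $a^\top w^\star=0$. All but a $o(1)$ fraction of them receive the prediction $(\frac12,0,\frac12)+o(1)$. So $\Unc$ lies between a positive constant and $1$. For each choice of $X$ in (b), we conclude that
\[
X=X_{\sigma_k}+o(1),\qquad X_1-X_0\ge\mu,
\]
where $X_0$ and $X_1$ are functions of the sample and $w_0$. With $c_0=\mu/3$, any estimate within $c_0$ of $X$ therefore reveals $\sigma_k$.

It remains to show that $\sigma_k$ is hidden. Reveal $w_0$, the types of all examples, all gates and pins, the vectors $u$ of all probes, and $(\zeta_j,\sigma_j)$ for $j\ne k$. This leaves the law of $(\zeta_k,\sigma_k)$ unchanged. The only further information in the sample is
\[
\mathbf t=U\big(\zeta_k+N^{-2}\sigma_kU^{-1}\mathbf u\big),
\]
where $\mathbf u\in\R^k$ lists the values of $u_{k+1}$. With probability $1-o(1)$ we have $N^{-2}\|U^{-1}\mathbf u\|\le N^{-1/2}$. The two conditional laws of $\mathbf t$ are then within $N^{-1/2}$ in total variation. So no rule guesses $\sigma_k$ with probability above $\frac12+o(1)$, and
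\[
\Pr\big(|\hat X-X|<c_0\big)\le\tfrac12+0.01+o(1).
\]

Finally, condition the prior on $\|w_0\|\le N^9$ and $\max_j\|\zeta_j\|\le\sqrt N$. This changes all probabilities by $o(1)$ and ensures $\E\|x\|^2\le N^C$.
\end{proof}

\section{Conclusion}

We asked whether the generalization gap of an overfitted model can be recovered from its training set. For linearized networks with weight decay, the answer depends on the exponential family. With the Gaussian cost, the leverages that make up the soft rank, together with the residuals, estimate the gap for every distribution at almost every sample size. With the softmax cost, the impossibility anticipated by \citet{shoham} holds for all estimators, and it persists while the sample doubles. Any guarantee for a curvature-based estimate of the softmax gap must therefore restrict the data or the model.

The results have limits. The positive theorem does not cover feature learning. The negative theorem is a worst-case statement, and it uses offsets and large polynomial scales that we did not try to reduce. It also uses three classes, so that one example can impose a two-sided constraint. We do not know on which side binary logistic regression falls.

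\begin{thebibliography}{99}

\bibitem[Allen(1974)]{allen}
D.~M. Allen. The relationship between variable selection and data augmentation and a method for prediction. \emph{Technometrics}, 16:125--127, 1974.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2:499--526, 2002.

\bibitem[Devroye and Wagner(1979)]{devroye}
L.~Devroye and T.~Wagner. Distribution-free performance bounds for potential function rules. \emph{IEEE Trans. Inf. Theory}, 25:601--604, 1979.

\bibitem[Edelman(1988)]{edelman}
A.~Edelman. Eigenvalues and condition numbers of random matrices. \emph{SIAM J. Matrix Anal. Appl.}, 9:543--560, 1988.

\bibitem[Feldman et~al.(2026)]{feldman}
V.~Feldman, S.~Kale, M.~Majid, and K.~Talwar. Data-dependent probability estimation via sample amplification. arXiv:2611.28399, 2026.

\bibitem[Gastpar et~al.(2024a)]{gastparA}
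M.~Gastpar, I.~Nachum, J.~Shafer, and T.~Weinberger. Fantastic generalization measures are nowhere to be found. In \emph{ICLR}, 2024.

\bibitem[Gastpar et~al.(2024b)]{gastparB}
M.~Gastpar, I.~Nachum, J.~Shafer, and T.~Weinberger. Which algorithms have tight generalization bounds? arXiv:2410.01969, 2024.

\bibitem[Gotsman and Linial(1994)]{gotsman}
C.~Gotsman and N.~Linial. Spectral properties of threshold functions. \emph{Combinatorica}, 14:35--50, 1994.

\bibitem[Haussler and Welzl(1987)]{haussler}
D.~Haussler and E.~Welzl. $\epsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2:127--151, 1987.

\bibitem[Kearns and Ron(1999)]{kearns}
M.~Kearns and D.~Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. \emph{Neural Computation}, 11:1427--1453, 1999.

\bibitem[Lei(2025)]{lei}
J.~Lei. A modern theory of cross-validation through the lens of stability. arXiv:2505.23592, 2025.

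\bibitem[Misiakiewicz and Saeed(2024)]{misiakiewicz}
T.~Misiakiewicz and B.~Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

\bibitem[Montanari(2008)]{montanari}
A.~Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 19:385--403, 2008.

\bibitem[OpenAI(2026)]{openai}
OpenAI. Average sensitivity of polynomial threshold functions. Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem[Patil et~al.(2021)]{patil}
P.~Patil, Y.~Wei, A.~Rinaldo, and R.~Tibshirani. Uniform consistency of cross-validation estimators for high-dimensional ridge regression. In \emph{AISTATS}, 2021.

\bibitem[Rahnama Rad and Maleki(2020)]{rad}
K.~Rahnama Rad and A.~Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. \emph{J. R. Stat. Soc. B}, 82:965--996, 2020.

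\bibitem[Rogers and Wagner(1978)]{rogers}
W.~Rogers and T.~Wagner. A finite sample distribution-free performance bound for local discrimination rules. \emph{Ann. Statist.}, 6:506--514, 1978.

\bibitem[Shoham et~al.(2025)]{shoham}
N.~Shoham, L.~Mor-Yosef, and H.~Avron. Flatness after all? arXiv:2506.17809, 2025.

\bibitem[Srinivas et~al.(2010)]{srinivas}
N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. In \emph{ICML}, 2010.

\bibitem[Thomas et~al.(2020)]{thomas}
V.~Thomas, F.~Pedregosa, B.~van Merri\"enboer, P.-A. Manzagol, Y.~Bengio, and N.~Le Roux. On the interplay between noise and curvature and its effect on optimization and generalization. In \emph{AISTATS}, 2020.

\bibitem[Tropp(2012)]{tropp}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

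\bibitem[Wei et~al.(2022)]{wei}
A.~Wei, W.~Hu, and J.~Steinhardt. More than a toy: random matrix models predict how real-world neural representations generalize. In \emph{ICML}, 2022.

\end{thebibliography}

\appendix
\section{The Influence Bound for Polynomial Thresholds}

Theorem~\ref{thm:gl} and the method below are due to \citet{openai}. We claim no novelty here.

\begin{proof}[Proof of Theorem~\ref{thm:gl}]
After adding a small positive constant, $p$ has no zero on the cube. Let $\mathcal V_k$ be the space of functions $\sqrt{|p|}\,a$ with $\deg a\le k$. Let $\Pi_k$ be the orthogonal projection onto $\mathcal V_k\cap\mathcal V_{k-1}^\perp$, which has dimension $\binom mk$. Set $M=\sum_k(k-\frac m2)\Pi_k$. Then $\|M\|_F^2=2^mm/4$.

Multiplication by $x_i$ is a symmetric orthogonal operator $X_i$ that maps $\mathcal V_k$ into $\mathcal V_{k+1}$. Thus $\Pi_rX_i\Pi_s=0$ for $|r-s|>1$. With the unitary $O=\exp(\mathrm i\pi M/2)$, this gives
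\[
2\mathrm i\,(MX_i-X_iM)=OX_iO^*-O^*X_iO ,
\]
so $\|MX_i-X_iM\|\le1$. Looking at row $x$, we get $\sum_{y:\,y_i\ne x_i}M_{xy}^2\le\frac14$. Summing over $x$ and $i$,
\[
\sum_{x,y}\dist(x,y)M_{xy}^2\le2^mm/4=\sum_{x,y}M_{xy}^2,
\]
where $\dist$ is the Hamming distance. The entries at distance at least $2$ therefore have total square at most $\Delta:=\sum_xM_{xx}^2$. It follows that
\[
\sum_{\dist(x,y)=1}\big(\tfrac14-M_{xy}^2\big)\le2\Delta ,
\]
and each term of this sum is nonnegative.

Let $H$ be multiplication by $h(x)=\operatorname{sign}(p(x))\prod_ix_i$. Let $\mathcal S$ be the set of ordered pairs of neighbors on which $p$ changes sign. We have $h(x)=h(y)$ on $\mathcal S$ and on the diagonal, so
\begin{equation}\label{eq:edges}
\frac{|\mathcal S|}4\le\sum_{(x,y)\in\mathcal S}M_{xy}^2+2\Delta\le\frac12\|HM+MH\|_F^2 .
\end{equation}

A polynomial of degree below $m$ is orthogonal to $\prod_ix_i$. Hence $\Pi_rH\Pi_s=0$ when $r+s<m-D$. Draw $(r,s)$ with probability $2^{-m}\|\Pi_rH\Pi_s\|_F^2$. Both marginals are $\mathrm{Bin}(m,\frac12)$. The variables $X=r-\frac m2$ and $Y=\frac m2-s$ have the same law, $Y-X\le D$, and
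\[
\|HM+MH\|_F^2=2^m\,\E(X-Y)^2 .
\]
With $\varphi(t)=t|t|$,
\[
\E(X-Y)^2\le2\,\E|\varphi(X)-\varphi(Y)|=4\,\E\big(\varphi(Y)-\varphi(X)\big)_+\le4D\,\E(|X|+|Y|)\le4D\sqrt m .
\]
By \eqref{eq:edges}, the total influence $2^{-m}|\mathcal S|$ is at most $8D\sqrt m$.
\end{proof}

\end{document}
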